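# Direct Sum Bounds on the Optimal Margins of Conjunctions and Majorities of Concept Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the optimal margin of an embedding in homogeneous Euclidean half spaces decreases under products of finite concept classes. Suppose that a class has optimal margin $1/m$ and contains two different concepts that intersect. We show that its $d$-fold product has optimal margin $O\big(\frac{1+\ln\ln 3m}{dm}\big)$. The hypothesis excludes only the variants of the singleton class, for which the conclusion is false. If the class also contains the whole instance space as a concept, the bound improves to $O(\frac1{dm})$, which is best possible in general. For the majority of an odd number $d$ of copies, the bound $O(\frac1{dm})$ holds for every class whose sign matrix has rank at least two. For classes that contain the whole instance space and another nonempty concept, a semidefinite program for one factor determines the margin of the product as $d\to\infty$, up to an absolute constant factor. Finally, we give classes with margin at least $1/7$ whose $d$-fold products have optimal margin $\Theta(\frac1{d\ln d})$.

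**Keywords:** Maximal margins, direct sum theorems, discrepancy, singular value decomposition

## 1. Introduction

A maximal margin classifier is useful for a concept class when the class can be embedded in half spaces with a large margin. Many concept classes are assembled from simpler ones, so it is natural to ask what happens to the margin in this process. The most basic operation is the product. The product of classes $\mathcal C_1,\dots,\mathcal C_d$ consists of the concepts $c_1\times\dots\times c_d$ with $c_j\in\mathcal C_j$. If the factors have sign matrices $M_1,\dots,M_d$, we write $M_1\wedge\dots\wedge M_d$ for the sign matrix of the product and call it their *conjunction*. For $d$ equal factors we write $M^{\wedge d}$. The reciprocal of the optimal margin of $M$ is its *margin complexity* $\mathrm{mc}(M)$.

Forster, Schmitt, Simon and Suttorp (2003) used the singular value decomposition to find the optimal margins of singletons and of half intervals. They also showed that their method fails for monomials in $n$ variables, where they left a gap between $\Omega(1/n)$ and $O(1/\sqrt n)$, and they asked for ways of obtaining stronger upper bounds. The monomials are the $n$-fold product of a class with three concepts. A product of singleton classes, on the other hand, is again a singleton class and has margin at least $1/3$. Thus some factors make the margin shrink and others do not. Which are they, and how much does each factor cost?

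Up to an absolute constant factor, the optimal margin equals the discrepancy of communication complexity (Linial and Shraibman, 2009). For the exclusive or of several matrices it is multiplicative (Lee, Shraibman and Špalek, 2008). For conjunctions the smallest case is understood. Braverman and Moitra (2013) proved that advantage $\varepsilon$ for set disjointness on $d$ elements requires $\Omega(\varepsilon d)$ bits; see also Göös and Watson (2016). This gives discrepancy $O(1/d)$ for disjointness and settles the order of the margin of monomials.

Call a $2\times2$ submatrix with exactly one negative entry a *corner*. If $M$ has a corner, then $M^{\wedge d}$ contains both $M$ and the disjointness matrix, so

$$\mathrm{mc}(M^{\wedge d})=\Omega\big(d+\mathrm{mc}(M)\big). \tag{1}$$

We know of no better bound in the literature that applies to all such $M$. The composition theorems of Göös, Jayram, Pitassi and Watson (2018) and of Ben-David, Bouland, Garg and Kothari (2018) concern bounded error, and do not bound the margin. Bun and Thaler (2015) and Sherstov (2018) used one-sided approximation by polynomials to construct particular composed matrices with very small discrepancy. Bun and Juvekar (2026) showed that the dimension of an embedding can grow exponentially under conjunction, again for particular matrices.

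In this paper we replace the sum in (1) by a product, up to a doubly logarithmic factor. If all $M_j$ have a corner, then

$$\mathrm{mc}(M_1\wedge\dots\wedge M_d)\ \ge\ c\sum_{j=1}^d\frac{\mathrm{mc}(M_j)}{1+\ln\ln(3\,\mathrm{mc}(M_j))} \tag{2}$$

with an absolute constant $c>0$. The denominator can be replaced by $2$ for each factor that contains the *full concept*, that is, the whole instance space. For the majority of an odd number of copies of any sign matrix of rank at least two, we lose only a constant factor.

If $M$ has a corner and contains the full concept, we also prove nearly matching upper and lower bounds on $\mathrm{mc}(M^{\wedge d})$. Both have the form "$d$ times the cost of approximating one copy of $M$ from one side, with error about $1/d$". They are a matrix counterpart of the polynomial results mentioned above. In form they resemble the XOR lemma for information complexity of Sherstov (2026).

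Section 2 collects the notation. The proof of (2) has two steps. In Section 3 we split an embedding of the conjunction into embeddings of the factors whose vectors vary little along positive entries. In Section 4 we convert this small variation into a larger margin. Section 5 combines the two steps, and Section 6 deals with majorities. Section 7 treats classes that contain the full concept, and Section 8 gives an example with superlinear growth in $d$.

## 2. Notation and Preliminaries

Matrices are functions on $X\times Y$, where $X$ (instances) and $Y$ (concepts) are disjoint finite sets. *Products and functions of matrices are taken entry by entry.* For $M\in\{-1,1\}^{X\times Y}$, let $M^+$ and $M^-$ be the sets of pairs $z=(x,y)$ where $M$ is positive and negative, respectively. An entry $(z_1,\dots,z_d)$ of $M_1\wedge\dots\wedge M_d$ is positive exactly when $z_j\in M_j^+$ for all $j$. The letter $i$ is the imaginary unit, and $\mathbb E_P$ is expectation under the distribution $P$.

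For a complex matrix $F$, let $\gamma_2(F)$ be the least value of $\max_x\|u_x\|\max_y\|v_y\|$ over all representations $F(x,y)=u_x^*v_y$ by vectors of a Hilbert space. Real vectors suffice when $F$ is real. We use the following standard facts (see Linial, Mendelson, Schechtman and Shraibman, 2007; Lee et al., 2008).

- $\gamma_2$ is a norm, and $|F(x,y)|\le\gamma_2(F)$.
- It does not increase when we take real or imaginary parts, delete or repeat rows and columns, or multiply rows and columns by numbers of modulus at most $1$.
- $\gamma_2(FG)\le\gamma_2(F)\gamma_2(G)$, and hence $\gamma_2(e^F)\le e^{\gamma_2(F)}$.
- The norm of a block diagonal matrix is the largest norm of a block.

DEFINITION 2.1. *An embedding of a sign matrix $M$ with margin $\gamma>0$ is a real matrix $F$ with $\gamma_2(F)\le1$ and $MF\ge\gamma$. The reciprocal of the largest possible margin is*

$$\mathrm{mc}(M)=\min\{\gamma_2(F)\mid F\text{ real},\ MF\ge1\}\ \ge\ 1.$$

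Here $F$ is the matrix of scalar products between the points and the normal vectors of the half spaces.

A class has no corner exactly when any two of its concepts are equal or disjoint. This property is preserved by conjunctions. If $N$ has no corner, then $B=(N+1)/2$ consists of disjoint blocks of ones, so $\gamma_2(B)\le1$. For $MF\ge1$, the matrix $(F(z_1)+1)B(z_2)-1$ therefore shows that $\mathrm{mc}(M\wedge N)\le\mathrm{mc}(M)+2$. Thus all factors without a corner together add at most $2$ to the margin complexity, and the hypothesis in (2) is necessary.

The *graph* of $M$ is the bipartite graph on $X\cup Y$ with edge set $M^+$. The *radius* $r(M)$ is the least integer $r\ge1$ such that each connected component has a vertex, its *root*, within distance $r$ of all vertices of that component. A class that contains the full concept has radius at most $2$.

LEMMA 2.1. *Let $M$ have entries of both signs. There is a distribution $\Pi$ on $M^+$ such that every real matrix $H$ satisfies*

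$$\mathbb E_\Pi H-\max_{M^-}H\ \le\ \frac{4\gamma_2(H)}{\mathrm{mc}(M)}.$$

*Proof.* Let $\gamma_2(H)\le1$, $a=\min_{M^+}H$ and $b=\max_{M^-}H$. If $a>b$, the matrix $(2H-a-b)/(a-b)$ shows that $\mathrm{mc}(M)\le4/(a-b)$. Hence $a-b\le4/\mathrm{mc}(M)$ in all cases. The left side of the claim is continuous and concave in $H$, and linear in $\Pi$. The minimax theorem gives one $\Pi$ for the whole unit ball of $\gamma_2$. The general case follows by scaling. □

## 3. Splitting an Embedding with the Singular Value Decomposition

A *system* on $X\times Y$ consists of real vectors $u_x,v'_x$ for $x\in X$ and $u'_y,v_y$ for $y\in Y$, all in one Euclidean space. It has two associated matrices,

$$G(x,y)=\langle u_x,v_y\rangle,\qquad D(x,y)=\|u_x-u'_y\|^2+\|v'_x-v_y\|^2. \tag{3}$$

One can think of $u'_y$ as a prediction of $u_x$ from $y$, and of $v'_x$ as a prediction of $v_y$ from $x$. Then $D$ is the prediction error.

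We fix one coordinate of a conjunction and fill the others with random positive entries. This device comes from information complexity (Bar-Yossef, Jayram, Kumar and Sivakumar, 2004). We measure its effect with the singular value decomposition, dividing each singular value evenly between the two sides as Forster et al. (2003) do. Here, however, it is the distributions that are decomposed.

LEMMA 3.1. *Let $F$ be a real matrix on $\prod_jX_j\times\prod_jY_j$ with $\gamma_2(F)\le1$, and let $P_j$ be a distribution on $X_j\times Y_j$ for $j=1,\dots,d$. Let $G_j(z)$ be the expectation of $F(z_1,\dots,z_d)$ when $z_j=z$ and the other $z_l$ are drawn independently from $P_l$. Then there are systems with matrices $G_j,D_j$, all of whose vectors have norm at most $1$, such that*

$$\sum_{j=1}^d\mathbb E_{P_j}D_j\le4.$$

*Proof.* Let $p_j,q_j$ be the marginals of $P_j$. The singular value decomposition of $P_j(x,y)/\sqrt{p_j(x)q_j(y)}$, taken on the supports of the marginals, gives orthonormal bases $(\varphi_{jk})_k$ of $L^2(p_j)$ and $(\chi_{jk})_k$ of $L^2(q_j)$ with

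$$\mathbb E_{P_j}[\varphi_{jk}(x)\chi_{jk'}(y)]=\begin{cases}s_{jk},&k=k',\\0,&k\ne k'.\end{cases}$$

We pad the shorter basis with zero functions and put $s_{jk}=0$ for the added indices. By the Cauchy–Schwarz inequality, $0\le s_{jk}\le1$.

Write $F=\langle U(x_1,\dots,x_d),V(y_1,\dots,y_d)\rangle$ with $\|U\|,\|V\|\le1$, and fix $j$. For a multi-index $\kappa=(k_l)_{l\ne j}$ and any $x\in X_j$, put

$$s_\kappa=\prod_{l\ne j}s_{lk_l},\qquad U_\kappa(x)=\mathbb E\Big[U(x_1,\dots,x_d)\prod_{l\ne j}\varphi_{lk_l}(x_l)\Big],$$

where $x_j=x$ and the other $x_l$ are drawn independently from $p_l$. Define $V_\kappa(y)$ in the same way with the functions $\chi_{lk}$. Set

$$u_x=\big(\sqrt{s_\kappa}\,U_\kappa(x)\big)_\kappa,\qquad v_y=\big(\sqrt{s_\kappa}\,V_\kappa(y)\big)_\kappa .$$

Expanding $U$ and $V$ in the product bases gives $G_j(x,y)=\langle u_x,v_y\rangle$ for all $x,y$. Parseval's identity gives $\|u_x\|,\|v_y\|\le1$. Let $u'_y=\mathbb E_{P_j}[u_x\mid y]$ and $v'_x=\mathbb E_{P_j}[v_y\mid x]$, with value $0$ when the condition has probability $0$. These vectors also have norm at most $1$.

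Let $\hat U_{\mathbf k}$, for $\mathbf k=(k_1,\dots,k_d)$, be the coefficients of $U$ in the full product basis. They do not depend on $j$, and $\sum_{\mathbf k}\|\hat U_{\mathbf k}\|^2\le1$. Since $\mathbb E_{P_j}[\varphi_{jk}(x)\mid y]=s_{jk}\chi_{jk}(y)$, we have

$$\mathbb E_{P_j}\|u_x-u'_y\|^2=\mathbb E_{P_j}\|u_x\|^2-\mathbb E_{P_j}\|u'_y\|^2=\sum_{\mathbf k}\|\hat U_{\mathbf k}\|^2(1-s_{jk_j}^2)\prod_{l\ne j}s_{lk_l}.$$

For any $s_1,\dots,s_d\in[0,1]$,

$$\sum_j(1-s_j^2)\prod_{l\ne j}s_l\ \le\ 2\sum_j(1-s_j)\prod_{l\ne j}s_l\ \le\ 2,$$

because the second sum is the probability of exactly one failure in independent trials with success probabilities $s_j$. So the terms $\mathbb E_{P_j}\|u_x-u'_y\|^2$ add up to at most $2$. The same argument applies to the terms $\mathbb E_{P_j}\|v'_x-v_y\|^2$. □

Corners force the matrices $G_j$ to be small on average as well.

LEMMA 3.2. *In Lemma 3.1, let $F$ be an embedding of $M_1\wedge\dots\wedge M_d$ with margin $\gamma$. Suppose that each $P_j$ is supported on $M_j^+$ and gives probability at least $\beta>0$ to each of the three positive entries of some corner of $M_j$. Then $M_jG_j\ge\gamma$ for all $j$, and*

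$$\sum_{j=1}^d\mathbb E_{P_j}(D_j+G_j)\le4+\frac{11}\beta .$$

*Proof.* The first claim holds because the other coordinates are always positive entries. All the expectations $\mathbb E_{P_j}G_j$ equal $a:=\mathbb E_{P_1\times\dots\times P_d}F$. We must show that $da\le11/\beta$.

Let the corner of $M_j$ have rows $x_0,x_1$, columns $y_0,y_1$ and entries $z_{00},z_{01},z_{10},z_{11}$, with $z_{11}$ negative. Then

$$\begin{aligned}G_j(z_{01})+G_j(z_{10})-G_j(z_{00})&=G_j(z_{11})-\langle u_{x_0}-u_{x_1},v_{y_0}-v_{y_1}\rangle\\&\le\tfrac12\|u_{x_0}-u_{x_1}\|^2+\tfrac12\|v_{y_0}-v_{y_1}\|^2\\&\le D_j(z_{00})+D_j(z_{10})+D_j(z_{01}).\end{aligned} \tag{4}$$

In the last step we compared $u_{x_0},u_{x_1}$ with $u'_{y_0}$, and $v_{y_0},v_{y_1}$ with $v'_{x_0}$.

Independently for each $j$, draw $z_j$ from $P_j$ together with a label $W_j$. With probability $\beta$ each, let $(z_j,W_j)$ be $(z_{01},1)$, $(z_{10},1)$ or $(z_{00},-1)$. On the remaining mass of $P_j$ let $W_j=0$. By (4), $\mathbb E[FW_j]\le\mathbb E_{P_j}D_j$. Hence $W=\sum_jW_j$ satisfies $\mathbb E[FW]\le4$.

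The variable $W$ has mean $\mu=\beta d$ and variance at most $3\mu$. Since $0\le F\le1$ on positive entries,

$$F\cdot\Big(\frac\mu2-W\Big)\le\max\Big\{0,\frac\mu2-W\Big\}\le\frac{(\mu-W)^2}{2\mu}.$$

Taking expectations gives $a\mu/2\le4+3/2$. □

## 4. Enlarging the Margin of an Embedding

For a typical $j$, Lemma 3.2 says that $D_j$ and $G_j$ are of order at most $1/d$ on average under $P_j$. We would like to stretch the vectors by $\sqrt d$, which multiplies the scalar products by $d$. The stretched vectors leave the unit ball. In this section we bring them back with a nonlinear map.

Fix a system (3) whose vectors may have any length. Put

$$\alpha_x=u_x+iv'_x,\qquad\alpha_y=u'_y+iv_y,$$

$$Q_\pm(x,y)=\tfrac14\|(u_x\pm v'_x)-(u'_y\pm v_y)\|^2,\qquad\theta=2G+Q_+-Q_- .$$

Then $D(x,y)=\|\alpha_x-\alpha_y\|^2$, $Q_++Q_-=D/2$ and $Q_+-Q_-=\langle u_x-u'_y,v'_x-v_y\rangle$. Expanding the last expression gives

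$$\theta(x,y)=\operatorname{Im}(\alpha_x^*\alpha_y)+\langle u_x,v'_x\rangle+\langle u'_y,v_y\rangle. \tag{5}$$

Thus $2G$ is a combination of two squared distances and a matrix $\theta$, which we shall use as a phase. The next lemma expresses classical facts about Gaussian kernels (Schoenberg, 1938) and coherent states (Bargmann, 1961).

LEMMA 4.1. *The matrices $K_t=e^{-D/2+it\theta}$ satisfy $\gamma_2(K_t)\le1$ for $-1\le t\le1$. Also $\gamma_2(e^{-\tau Q_\pm})\le1$ for $\tau\ge0$.*

*Proof.* The vectors $\Phi(\alpha)=e^{-\|\alpha\|^2/2}\bigoplus_{k\ge0}\alpha^{\otimes k}/\sqrt{k!}$ have norm $1$, and

$$\Phi(\alpha)^*\Phi(\alpha')=\exp\big(-\tfrac12\|\alpha-\alpha'\|^2+i\operatorname{Im}(\alpha^*\alpha')\big).$$

Real arguments give the second claim. The map $\alpha\mapsto\big(\sqrt{(1+t)/2}\,\alpha,\sqrt{(1-t)/2}\,\bar\alpha\big)$ preserves distances and multiplies $\operatorname{Im}(\alpha^*\alpha')$ by $t$. This gives the first claim, since the last two terms of (5) only multiply rows and columns by numbers of modulus $1$. □

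Only the frequencies $|t|\le1$ are covered by this lemma. We therefore need a function $\psi$ such that both $\psi(t)$ and $e^{t/2}\psi(t)$ have very rapidly decreasing Fourier transforms. Let

$$h_0(s)=e^{-\cosh s},\qquad h_1(s)=e^{-\cosh(s+i/2)},\qquad\omega(s)=e^{-\frac78\cosh s},\qquad\psi(t)=\int_{\mathbb R}h_0(s)e^{ist}\,ds .$$

LEMMA 4.2.

*(a) $\psi$ is real on $\mathbb R$, and $\psi(t)\ge1/2$ for $|t|\le1/2$.*

*(b) $e^{t/2}\psi(t)=\int h_1(s)e^{ist}ds$. Moreover $|h_0|,|h_1|\le\omega$ and $\int\omega\le9/8$.*

*(c) For $R\ge1$ and $L=4+2\ln R$,*

$$\iint_{\max(|s|,|s'|)>L/2}\omega(s)\omega(s')e^{R|s+s'|/L}\,ds\,ds'\le\tfrac94e^{-2R}.$$

*Proof.* (a) The function $h_0$ is even, so $\psi(t)=\int h_0(s)\cos(st)\,ds$. Jensen's inequality on $[-1,1]$ gives $\int h_0\ge2e^{-\sinh1}>0.617$. From $\cosh s\ge1+s^2/2$ we get $\int s^2h_0(s)\,ds\le\sqrt{2\pi}/e<0.923$. For $|t|\le1/2$ it follows that $\psi(t)\ge0.617-0.923/8>1/2$.

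(b) For $0\le b\le1/2$ we have $|e^{-\cosh(s+ib)}|=e^{-\cos b\cosh s}\le\omega(s)$. So Cauchy's theorem lets us move the line of integration to $\mathbb R+i/2$, which gives the identity. Finally $\int\omega\le e^{-7/8}\sqrt{16\pi/7}<9/8$.

(c) For $s\ge L/2$ we have $e^s\ge e^{L/2}(1+s-L/2)\ge e^2R\cdot2s/L$. Since $7/16-e^{-2}>0.3$, this gives $\omega(s)e^{2Rs/L}\le\exp(-0.3e^s)$. Therefore

$$\int_{|s|>L/2}\omega(s)e^{2R|s|/L}ds\le2\int_{e^2R}^\infty e^{-0.3\xi}\,\frac{d\xi}\xi\le\frac{2e^{-0.3e^2R}}{0.3e^2}\le e^{-2R}.$$

The part of the double integral with $|s|\ge|s'|$ is at most $\int\omega$ times this quantity. The other part is symmetric. □

THEOREM 4.1. *Let $M$ have entries of both signs, and let $\Pi$ be the distribution of Lemma 2.1. Suppose that a system satisfies $MG\ge\delta>0$. Let $B$ be a matrix with entries $0$ and $1$ such that*

$$\Pi\{z\mid B(z)=1,\ D(z)+G(z)\le1\}\ge\tfrac12 .$$

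*Let $R\ge1$, and assume one of the following:*

*(i) all entries of $B$ are $1$, and $R=\ln(3\,\mathrm{mc}(M))$;*

*(ii) $\gamma_2(Be^{it\theta})\le e^{R|t|}$ for all real $t$.*

*Then $\delta\cdot\mathrm{mc}(M)\le104\,(4+2\ln R)$.*

*Proof.* Put $L=4+2\ln R$ and

$$H=e^{-D/2-Q_-/L}\;\psi(\theta/L)^2\;\big(e^{2G/L}-1\big).$$

Then $H\ge0$ on $M^+$ and $H\le0$ on $M^-$. At a positive entry with $D+G\le1$ we have $|\theta|\le2G+D/2\le2$ and $D/2+Q_-/L\le5/8$. There Lemma 4.2(a) gives $H\ge\frac12\cdot\frac14\cdot\frac{2\delta}L$. Consequently

$$\mathbb E_\Pi(BH)-\max_{M^-}BH\ \ge\ \frac\delta{8L}. \tag{6}$$

Because $2G-Q_-=\theta-Q_+$, Lemma 4.2(b) gives

$$H=\iint\Big(h_1(s)h_1(s')e^{-Q_+/L}-h_0(s)h_0(s')e^{-Q_-/L}\Big)K_{(s+s')/L}\,ds\,ds'.$$

Write $H=H_0+H_1$, where $H_0$ is the real part of the integral over the square $|s|,|s'|\le L/2$, and $H_1$ is the real part of the rest. By Lemma 4.1, $\gamma_2(H_0)\le2(9/8)^2<2.6$.

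In case (i) we use that all entries of every $K_t$ have modulus at most $1$. By Lemma 4.2(c), all entries of $H_1$ have modulus at most $\frac92e^{-2R}\le1/(2\,\mathrm{mc}(M))$. Lemma 2.1, applied to $H_0$, now bounds the left side of (6) by $(4\cdot2.6+1)/\mathrm{mc}(M)$.

In case (ii), $t=0$ gives $\gamma_2(B)\le1$. Also $\gamma_2(BK_t)\le\gamma_2(K_0)\gamma_2(Be^{it\theta})\le e^{R|t|}$. By Lemma 4.2(c), $\gamma_2(BH_1)\le\frac92e^{-2}<0.65$, so $\gamma_2(BH)\le3.25$. We apply Lemma 2.1 to $BH$.

In both cases $\delta/(8L)\le13/\mathrm{mc}(M)$. □

## 5. The Optimal Margins of Conjunctions

From now on $c=10^{-6}$. We have not tried to optimize this constant.

THEOREM 5.1. *Let $M_1,\dots,M_d$ be sign matrices, each of which has a corner. Put $\rho_j=\min\{d,\ r(M_j),\ \ln(3\,\mathrm{mc}(M_j))\}$. Then*

$$\mathrm{mc}(M_1\wedge\dots\wedge M_d)\ \ge\ c\sum_{j=1}^d\frac{\mathrm{mc}(M_j)}{1+\ln\rho_j}.$$

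*Proof.* Let $F$ be an embedding of the conjunction with margin $\gamma$. Choose a root in each component of the graph of $M_j$. The graph is bipartite, so the distances from the root to the two ends of an edge differ by exactly one. For every edge $z$ we can therefore fix a path of at most $r(M_j)$ edges that starts at the root and has $z$ as its last edge.

Let $\Pi_j$ be the distribution of Lemma 2.1 for $M_j$. Let $\Pi'_j$ be obtained by drawing $z$ from $\Pi_j$ and then choosing a uniformly random edge of its path. Let $\Lambda_j$ be uniform on the positive entries of a corner. Apply Lemma 3.2 with

$$P_j=\tfrac14\Pi_j+\tfrac14\Pi'_j+\tfrac12\Lambda_j,\qquad\beta=\tfrac16 .$$

The numbers $\eta_j=8\,\mathbb E_{P_j}(D_j+G_j)+2/d$ then satisfy $\sum_j\eta_j\le8\cdot70+2=562$.

Fix $j$ and divide all vectors of its system by $\sqrt{\eta_j}$. We use the notation of Section 4 for the new system. It satisfies $M_jG\ge\delta:=\gamma/\eta_j$. Let $\bar D(z)$ be the average of $D$ over the path of $z$. Since $G\ge0$ on $M_j^+$,

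$$\mathbb E_{\Pi_j}(D+G+\bar D)=\mathbb E_{\Pi_j}(D+G)+\mathbb E_{\Pi'_j}D\le4\,\mathbb E_{P_j}(D+G)\le\tfrac12 .$$

By Markov's inequality, with $\Pi_j$-probability at least $1/2$ we have

$$D(z)+G(z)\le1\quad\text{and}\quad\bar D(z)\le1. \tag{7}$$

So Theorem 4.1 applies in case (i). We show that it also applies in case (ii), in two ways.

*Claim 1: Theorem 4.1 applies with $R=d$.* Let all entries of $B$ be $1$. The vectors $\alpha_x,\alpha_y$ have squared norm at most $2/\eta_j\le d$. So the matrix $\operatorname{Im}(\alpha_x^*\alpha_y)$ has $\gamma_2$ norm at most $d$, and (5) gives $\gamma_2(e^{it\theta})\le e^{d|t|}$.

*Claim 2: Theorem 4.1 applies with $R=r^2$, where $r=r(M_j)$.* Put $B(x,y)=1$ if $x$ and $y$ lie in the same component, with root $o$, and both $\|\alpha_x-\alpha_o\|$ and $\|\alpha_y-\alpha_o\|$ are at most $r$. Otherwise put $B(x,y)=0$. If $z$ satisfies (7), then every vertex $w$ on its path satisfies

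$$\|\alpha_w-\alpha_o\|\le\sum_{z'\text{ on the path}}\sqrt{D(z')}\le r\sqrt{\bar D(z)}\le r.$$

Hence $B(z)=1$. The matrix $B$ is block diagonal, with at most one block of ones for each component. By (5), on such a block $\theta$ is the sum of $\operatorname{Im}\big((\alpha_x-\alpha_o)^*(\alpha_y-\alpha_o)\big)$, a function of $x$, and a function of $y$. The first summand has $\gamma_2$ norm at most $r^2$. Thus $\gamma_2(Be^{it\theta})\le e^{r^2|t|}$.

The smallest of the three values of $R$ is at most $\rho_j^2$. Theorem 4.1 gives

$$\gamma\cdot\frac{\mathrm{mc}(M_j)}{1+\ln\rho_j}\le416\,\eta_j .$$

We sum over $j$ and use $416\cdot562<1/c$. □

For a bound in the other direction, the matrix $\sum_jM_j(z_j)-(d-1)$ shows that

$$\mathrm{mc}(M_1\wedge\dots\wedge M_d)\le\sum_j\gamma_2(M_j)+d-1\le2\sum_j\gamma_2(M_j).$$

Since a class with the full concept has radius at most $2$, we obtain

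COROLLARY 5.1. *If each of the classes with matrices $M_1,\dots,M_d$ contains the full concept and another nonempty concept, then*

$$\frac c2\sum_j\mathrm{mc}(M_j)\ \le\ \mathrm{mc}(M_1\wedge\dots\wedge M_d)\ \le\ 2\sum_j\gamma_2(M_j).$$

The embedding of Forster et al. (2003, Theorem 4.1) comes from a factorization of $M$ itself, and its margin is at most $1/\gamma_2(M)$. Whenever it is optimal, $\gamma_2(M)=\mathrm{mc}(M)$. For such factors the two sides of Corollary 5.1 agree up to an absolute constant. Examples are the half intervals and the Sylvester–Hadamard matrices of any size at least two. In particular, the lower bound in the corollary cannot be improved in general by more than a constant factor.

## 6. The Optimal Margins of Majorities

For odd $d$, let $\mathrm{MAJ}_d(M)$ be the matrix with entries $\operatorname{sign}\sum_{j=1}^dM(z_j)$. It contains a conjunction of copies of $M$, and its negative contains a conjunction of copies of $-M$. One of $M$ and $-M$ always has small radius, so the logarithmic factor disappears.

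THEOREM 6.1. *For every sign matrix $M$ of rank at least two and every odd $d$,*

$$\frac c7\,d\cdot\mathrm{mc}(M)\ \le\ \mathrm{mc}(\mathrm{MAJ}_d(M))\ \le\ d\cdot\gamma_2(M).$$

*Proof.* The matrix $\sum_jM(z_j)$ gives the upper bound.

For the lower bound we may replace $M$ by $-M$, because $\mathrm{MAJ}_d(-M)=-\mathrm{MAJ}_d(M)$. A nonsingular $2\times2$ sign matrix has an odd number of negative entries. So we may assume that $M$ has a corner.

Suppose that $r(M)>8$. Then the graph of $M$ contains a shortest path with nine edges, which we write as $x_0,y_0,x_1,y_1,\dots,x_4,y_4$. Among the entries in rows $x_0,x_1$ and columns $y_1,y_2$, only $(x_1,y_1)$ is positive. Hence $-M$ has a corner.

No column is adjacent to two of $x_0,x_2,x_4$ in the graph of $M$. In the graph of $-M$, every column is therefore adjacent to at least two of these three rows. Any two columns then have a common neighbour, and $r(-M)\le3$.

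We may thus assume that $M$ has a corner and $r(M)\le8$. Fixing $(d-1)/2$ coordinates to a negative entry exhibits $M^{\wedge(d+1)/2}$ as a submatrix of $\mathrm{MAJ}_d(M)$. Now apply Theorem 5.1 and use $2(1+\ln8)<7$. □

In the language of communication complexity, taking the majority of $d$ copies of any such matrix divides the discrepancy by $\Omega(d)$.

## 7. Classes that Contain the Full Concept

To add up embeddings of the factors, we need their values on positive entries to be almost constant. For $\varepsilon\ge0$ we therefore define

$$\nu_\varepsilon(M)=\min\{\gamma_2(H)\mid H\text{ real},\ |H|\le\varepsilon\text{ on }M^+,\ H\ge1\text{ on }M^-\}.$$

This is the value of a semidefinite program. It is nonincreasing in $\varepsilon$, and it is at least $1$ if $M$ has a negative entry. The next theorem shows that every embedding of a conjunction yields such a one-sided approximation of a factor.

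THEOREM 7.1. *Let $M$ be the matrix of a class that contains the full concept and another nonempty concept. Put $m_d=\mathrm{mc}(M^{\wedge d})$ and $\varepsilon=64\log_2(2m_d)/d$. Then*

$$c\,d\,\nu_\varepsilon(M)\ \le\ m_d\ \le\ 2+4d\,\nu_{1/(4d)}(M).$$

*Proof.* If $H$ attains $\nu_{1/(4d)}(M)$, then $2-4\sum_jH(z_j)$ is at least $1$ on the positive entries of $M^{\wedge d}$ and at most $-1$ on the others. This proves the upper bound.

For the lower bound, let $F$ be an embedding of $M^{\wedge d}$ with margin $\gamma=1/m_d$, and put $\lambda=\log_2(2m_d)$. Delete the empty concept from $M$, if it is present, and restrict $F$ accordingly. The corner remains. The value $\nu_\varepsilon$ decreases by at most $1$, and so by at most a factor of $2$. It suffices to prove $\gamma\le1/(2cd\,\nu_\varepsilon(M))$ for the reduced matrix.

*Choice of the distributions.* There are distributions $\Pi^+$ on $M^+$ and $\Pi^-$ on $M^-$ such that all real $H$ satisfy

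$$\mathbb E_{\Pi^-}H-\varepsilon^{-1}\mathbb E_{\Pi^+}|H|\le\gamma_2(H)/\nu_\varepsilon(M). \tag{8}$$

Indeed, let $\gamma_2(H)\le1$ and $b=\min_{M^-}H$. If $b-\varepsilon^{-1}\max_{M^+}|H|$ is positive, then $H/b$ is feasible for $\nu_\varepsilon(M)$, so this difference is at most $b\le1/\nu_\varepsilon(M)$. The minimax theorem now gives (8), as in Lemma 2.1.

Let $y_*$ be the full concept, and choose an element $x(y)$ of each concept $y$. With an entry $(x,y)$ we associate the three positive entries

$$(x,y_*),\qquad(x(y),y_*),\qquad(x(y),y). \tag{9}$$

Let $\Pi'$ be obtained by drawing $(x,y)$ from $\Pi^-$ and choosing one of these three uniformly. Let $\Lambda$ be uniform on the positive entries of a corner, and put $P_0=\frac14\Pi^++\frac14\Pi'+\frac12\Lambda$.

For a distribution $P$ on $M^+$ let $a(P)=\mathbb E_{P^d}F$, so that $\gamma\le a(P)\le1$. Choose a pair $(\sigma,P)$ that maximizes $\sigma^\lambda a(P)$ subject to $0\le\sigma\le1$ and $P\ge\sigma P_0$. Write $a=a(P)$. Since $\sigma^\lambda\ge\sigma^\lambda a\ge a(P_0)\ge2^{-\lambda}$, we have $\sigma\ge1/2$.

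Apply Lemma 3.2 with all $P_j=P$ and $\beta=1/12$. Concatenate the vectors of the $d$ systems and divide them by $\sqrt d$. This gives one system with $G=\frac1d\sum_jG_j$ and $D=\frac1d\sum_jD_j$, for which

$$MG\ge\gamma,\qquad\mathbb E_PG=a,\qquad\mathbb E_P(D+G)\le136/d. \tag{10}$$

*Claim 1: $\mathbb E_{\Pi^+}|G-a|\le\varepsilon a/4$.* Let $z\in M^+$, and let $\delta_z$ be the point mass at $z$. The pair $\big((1-\tau)\sigma,(1-\tau)P+\tau\delta_z\big)$ is feasible for $0\le\tau\le1$. The derivative of the objective at $\tau=0$ is therefore not positive, that is,

$$-\lambda a+\sum_j(G_j(z)-a)\le0.$$

So $G-a\le a\lambda/d$ everywhere on $M^+$. Since $G-a$ has mean zero under $P$, we get $\mathbb E_P|G-a|\le2a\lambda/d$. The claim follows from $\Pi^+\le8P$ and $\varepsilon=64\lambda/d$.

*Claim 2: Let $\eta=6528/d$. There is a set of rows times a set of columns whose indicator matrix $B$ satisfies $\mathbb E_{\Pi^-}B\ge1/2$ and $\gamma_2(BG)\le6\eta$.* Call a positive entry *light* if $D+G\le\eta$ there. Put $B(x,y)=1$ if all three entries (9) are light. The first of these conditions depends only on $x$, and the other two only on $y$. By (10) and $\Pi'\le8P$, an entry drawn from $\Pi'$ fails to be light with probability at most $1088/6528=1/6$. Hence $\mathbb E_{\Pi^-}B\ge1/2$.

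With $o=u'_{y_*}$ and $\Delta_y=v_y-v_{y_*}$ we have the identity

$$G(x,y)=G(x,y_*)+\Big[G(x(y),y)-G(x(y),y_*)-\langle u_{x(y)}-o,\Delta_y\rangle\Big]+\langle u_x-o,\Delta_y\rangle .$$

Where $B=1$, the three values of $G$ on the right lie in $[0,\eta]$. Also $\|u_x-o\|\le\sqrt\eta$ and $\|u_{x(y)}-o\|\le\sqrt\eta$. Comparison with $v'_{x(y)}$ gives $\|\Delta_y\|\le2\sqrt\eta$. The first summand depends only on $x$, and the second only on $y$. So on this submatrix the three summands have $\gamma_2$ norms at most $\eta$, $3\eta$ and $2\eta$. This proves Claim 2.

Finally let $H=B\cdot(a-G)$. By (10) we have $a\le\eta$, so $\gamma_2(H)\le7\eta$. On $M^-$ we have $H\ge aB$. Inequality (8) and the two claims give

$$\frac a2-\frac a4\le\frac{7\eta}{\nu_\varepsilon(M)}.$$

Thus $\gamma\le a\le28\cdot6528/(d\,\nu_\varepsilon(M))$, and $28\cdot6528<1/(2c)$. □

If $H$ attains $\nu_0(M)$, the matrix $1-2\sum_jH(z_j)$ shows that $m_d\le1+2d\,\nu_0(M)$. So $\varepsilon\to0$ as $d\to\infty$, and by compactness $\nu_\varepsilon(M)\to\nu_0(M)$. This gives

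COROLLARY 7.1. *Under the assumptions of Theorem 7.1,*

$$c\,\nu_0(M)\le\liminf_{d\to\infty}\frac{\mathrm{mc}(M^{\wedge d})}d\le\limsup_{d\to\infty}\frac{\mathrm{mc}(M^{\wedge d})}d\le2\nu_0(M).$$

## 8. Hypercubes

We now show that the cost per factor can be much larger than the margin complexity of the factor. Let $k(x,y)$ be the Hamming distance on $\{0,1\}^n$. The class with matrix $\mathrm{CUBE}_n$ has instance space $\{0,1\}^n$. Its concepts are the full concept and the sets $\{x\mid k(x,y)\ne1\}$ for $y\in\{0,1\}^n$.

The hypercube is a known example with constant margin and large $\gamma_2$ norm (see Hambardzumyan, Hatami and Hatami, 2023). Our estimates of $\nu_\varepsilon$ adapt the arguments of Drury (1970) and Méla (1982) for Sidon sets. Theorem 7.1 turns them into tight bounds for conjunctions.

THEOREM 8.1. *For all $n\ge1$ we have $\mathrm{mc}(\mathrm{CUBE}_n)\le7$. For all $n\ge1$ and $d\ge2$, with absolute implied constants,*

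$$\mathrm{mc}(\mathrm{CUBE}_n^{\wedge d})=\Theta\big(d\cdot\min\{\ln d,\sqrt n\}\big).$$

*Proof.* For the upper bounds we construct matrices $H$ on $\{0,1\}^n\times\{0,1\}^n$ and add a zero column for the full concept. For real $|\tau|\le1$, the matrix $\tau^k$ is a Kronecker power of $\begin{pmatrix}1&\tau\\\tau&1\end{pmatrix}$. It is positive semidefinite with unit diagonal, so $\gamma_2(\tau^k)\le1$.

The matrix $H=(1/2)^k-(-1/2)^k$ equals $1$ where $k=1$ and lies in $[0,1/4]$ elsewhere. Thus $(5-8H)/3$ shows that $\mathrm{mc}(\mathrm{CUBE}_n)\le7$.

Bernstein's inequality states that $|p'(0)|\le2l\max_{[-1/2,1/2]}|p|$ for real polynomials $p$ of degree at most $l$, where $l\ge1$. By the Hahn–Banach theorem there is a signed measure $\mu$ on $[-1/2,1/2]$, of total variation at most $2l$, with $\int p\,d\mu=p'(0)$ for these polynomials. The matrix $H=\int\tau^k\,d\mu(\tau)$ has $\gamma_2(H)\le2l$. It equals $1$ where $k=1$, vanishes for the other $k\le l$, and has modulus at most $l2^{-l}$ for $k>l$. Hence $\nu_{1/(4d)}=O(\ln d)$.

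The indicator matrix of $k=1$ has rows of Euclidean norm $\sqrt n$, so also $\nu_{1/(4d)}\le\nu_0\le\sqrt n$. The upper bound follows from Theorem 7.1.

For the lower bound, let $0<\varepsilon<1$ and let $H$ be feasible for $\nu_\varepsilon$. Put $t=\min\{\ln(1/\varepsilon),\sqrt n\}$ and $\tau=t/n$. The matrix $T=(1+\tau^2)^{-n/2}(i\tau)^k$ is a Kronecker power of a unitary $2\times2$ matrix, so it is unitary. Applying $|f^\top Tg|\le\|f\|\|g\|$ to each coordinate of a real factorization of $H$, and then the Cauchy–Schwarz inequality, gives

$$2^{-n}\Big|\sum_{x,y\in\{0,1\}^n}T(x,y)H(x,y)\Big|\le\gamma_2(H).$$

The terms with $k=1$ all have the same phase and have $H\ge1$. The other terms have $|H|\le\varepsilon$. Therefore

$$(1+\tau^2)^{n/2}\gamma_2(H)\ge n\tau-\varepsilon(1+\tau)^n\ge t-1.$$

Since $(1+\tau^2)^{n/2}\le\sqrt e$ and $\gamma_2(H)\ge1$, we conclude that $\nu_\varepsilon\ge t/3$.

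By the upper bound already proved, the number $\varepsilon$ in Theorem 7.1 is at most $d^{-1/2}$ once $d$ exceeds an absolute constant. For these $d$ the lower bound follows. For the remaining $d$ it follows from $\mathrm{mc}\ge1$. □

In particular, for $n\ge(\ln d)^2$ the optimal margin of the product is $\Theta(1/(d\ln d))$.

## 9. Conclusion and Open Problems

Classes whose concepts are pairwise equal or disjoint are the only ones whose products keep a constant margin. Every other factor contributes a constant times its own margin complexity to the lower bound, up to a doubly logarithmic loss. There is no such loss for factors of bounded radius, or for majorities of a matrix of rank at least two.

We have not been able to remove the factor $1+\ln\rho_j$ from Theorem 5.1, and we know no example that requires it. In such an example the number of factors, their radius and their margin complexity would all have to be unbounded.

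The two error parameters in Theorem 7.1 differ by a factor of order $\log(2m_d)$. It is open whether this factor is needed. It would also be interesting to find a formula like that of Corollary 7.1 for classes without the full concept.
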